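\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sk}{skew}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Neural Networks with Local Learning Rules\\ Provably Separate Dependent Bounded Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Many neural networks with local learning rules have been proposed for blind source separation, but whether their learning rules find the sources has mostly been left to simulation. We answer this question for the Bounded Similarity Matching (BSM) network of Erdogan and Pehlevan. Consider any number of uncorrelated, possibly dependent, sources that reach the corners of their bounding box. We prove that the online network, with small decaying learning rates and randomly rotated initial synapses, converges to a perfect separator with probability as close to one as desired, provided that its neurons differ in their homeostasis. Arbitrarily small differences between leak rates suffice if the neurons start with low gain. With identical neurons, the same network can fail with probability close to one.
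\end{abstract}

\noindent\textbf{Index Terms:} Similarity Matching, Local Update Rule, Homeostasis, Bounded Component Analysis, Stochastic Approximation.

\section{Introduction}

Blind source separation with local learning rules is a model for sensory circuits and a target for neuromorphic hardware. In this paper, we prove that a recurrent network of clipping neurons learns to separate a stream of mixtures, without any independence assumption on the sources.

Similarity Matching and related frameworks have produced networks for nonnegative \cite{nsm}, independent \cite{ica}, bounded \cite{bsm} and correlated sources \cite{detmax,corinfo,pem}. The guarantees for these networks concern their cost functions, and their learning is assessed numerically. Global convergence of the synaptic dynamics was proved recently for the averaged equations of the \emph{linear} principal subspace network \cite{lipshutz}. Such a network cannot prefer one rotation of a white input to another, which is exactly the choice a separator has to make.

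Bounded Component Analysis (BCA) \cite{cruces} makes this choice by using the ranges of the signals. The range of a single unit-norm projection has no spurious local minima \cite{vrins}, a deflationary algorithm converges globally for communication signals \cite{deflation}, and stationary points of parallel algorithms have been studied in \cite{symm,inan}. These algorithms are not local. The BSM network \cite{bsm} is local: it combines Hebbian and anti-Hebbian synapses with leaky homeostatic gains. Its convergence has remained open.

This article has three contributions. First, we prove that the stochastic BSM network converges to a perfect separator when its homeostatic parameters are heterogeneous (Theorem~\ref{th:main}). To our knowledge, this is the first proof that a network with local rules separates dependent sources from generic initial synapses. Second, we derive the slow dynamics of the network and solve them explicitly. They show that the network performs deflation by itself, although its connections are symmetric. Unequal weights are a classical way to break symmetry in linear networks \cite{oja}; here they determine the order in which neurons start to clip. Third, we show that heterogeneity cannot be dropped and that success with probability one is impossible (Theorems~\ref{th:fail} and~\ref{th:trap}).

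\section{Source Separation Setting}
\label{sec:setting}

We use the setting and the network of \cite{bsm}. Norms are Euclidean or Frobenius.
\begin{itemize}
\item There are $d\ge2$ standardized sources. The vectors $\bar s_t\in\mathbb R^d$ are i.i.d.\ in time, with zero mean, identity covariance and $|\bar s_{t,j}|\le b_j$. The bounds $b_j\ge1$ are unknown to the network.

\item For each corner $v$ of the box $\prod_j[-b_j,b_j]$, either $v$ or $-v$ is in the support of $\bar s_t$. This is the distributional form of the corner assumption in \cite{bsm}. Nothing else is assumed about the joint law.

\item The network receives the whitened mixtures $x_t=\Theta\bar s_t$, where $\Theta$ is an unknown orthogonal matrix.

\item It has feedforward weights $W$, lateral weights $M\succ0$ and a positive diagonal matrix $D$ of inverse gains. Its output is the equilibrium of the recurrent clipping dynamics,
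\begin{equation}\label{eq:y}
y_t=\argmin_{\|y\|_\infty\le1}\; y^\top D_tM_tD_t\,y-2y^\top D_tW_tx_t .
\end{equation}
The learning rules are
\begin{equation}\label{eq:rules}
\begin{aligned}
W_{t+1}&=(1-\eps_t)W_t+\eps_t\,y_tx_t^\top,\qquad
M_{t+1}=(1-\eps_t)M_t+\eps_t\,y_ty_t^\top,\\
D_{t+1,ii}&=(1-a_i\beta_t)D_{t,ii}+\eta\eps_t\sum_j\big(W_{t+1,ij}^2-D_{t,jj}M_{t+1,ij}^2\big).
\end{aligned}
\end{equation}
The last rule is the gradient step derived in \cite{bsm}, where all leak factors $a_i$ equal one. We allow any fixed $\eta>0$ and $a_i>0$. A run in which some $D_{t,ii}$ becomes nonpositive counts as a failure.

\item The rates $\eps_t,\beta_t\in(0,1)$ satisfy
\begin{equation}\label{eq:rates}
\sum_t\eps_t^2<\infty,\qquad\sum_t\beta_t=\infty,\qquad\beta_t/\eps_t\to0,\qquad\eps_t^2/\beta_t\to0 .
\end{equation}
For example, take $\eps_t=t^{-2/3}$ and $\beta_t=t^{-3/4}$. Learning starts at time $t_0$, so a large $t_0$ means small initial rates.

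\item The initial state is
\[
D_{t_0}=D_0,\qquad W_{t_0}=D_0^{-1/2}A_0\Omega,\qquad M_{t_0}=D_0^{-1/2}B_0D_0^{-1/2}.
\]
Here $A_0$ is any invertible matrix, $B_0$ is any positive definite matrix, and $\Omega$ is a Haar orthogonal matrix independent of the data.
\end{itemize}

Let $\tilde s_{t,j}=\bar s_{t,j}/b_j$. We say that the network \emph{separates} if $(W_t,M_t,D_t)$ converges and, for some signed permutation matrix $G_\infty$ with nonzero entries at $(i,J_i)$,
\[
y_t-G_\infty\tilde s_t\to0,\qquad D_{t,ii}\to b_{J_i}^2\quad(i=1,\dots,d).
\]

\section{A Convergence Theorem for the BSM Network}

A neuron with a large $D_{ii}$ does not clip until the leak has raised its gain. It then has a limited period during which it selects a source. Our main theorem says that the network separates when these periods do not overlap.

\begin{theorem}\label{th:main}
In the setting of Section~\ref{sec:setting}, there is a number $\bar D=\bar D(A_0,B_0,\eta,\|b\|)$ with the following property. Let $\delta\in(0,1)$ and
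\[
\omega=2\log\|b\|+1+\eta+2\eta\log(d^3/\delta).
\]
Suppose that $D_{0,ii}\ge\bar D$ for all $i$, and that the intervals
\begin{equation}\label{eq:windows}
I_i=\Big[\frac{\log D_{0,ii}-\omega}{a_i},\ \frac{\log D_{0,ii}+\omega}{a_i}\Big],\qquad i=1,\dots,d,
\end{equation}
are pairwise disjoint. Then
\[
\liminf_{t_0\to\infty}\ \mathbb P(\text{the network separates})\ge1-\delta .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

There are two simple ways to satisfy the hypothesis:
\begin{itemize}
\item \emph{Unequal leaks.} Any distinct $a_1,\dots,a_d$ will do, however close, if $D_0$ is a sufficiently large multiple of the identity.
\item \emph{Unequal initial gains.} With $a_i\equiv1$, which is exactly the rule of \cite{bsm}, it suffices that $D_{0,11}\ge\bar D$ and that consecutive ratios of the $D_{0,ii}$ exceed $e^{2\omega}$. For fixed $\eta$, this ratio is polynomial in $d$, $\|b\|$ and $1/\delta$.
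\end{itemize}

The theorem gives no bound on $t_0$, and no bound can hold for all admissible laws. Indeed, a law can put an arbitrarily small mass $p$ on the corners and be rotation invariant otherwise. Any algorithm then needs on the order of $1/p$ samples.

The result is stable under small violations of the model, such as weak source correlation, small bounded noise, or corners that are only nearly reached.

\begin{corollary}\label{cor}
Fix parameters as in Theorem~\ref{th:main}, and let $\delta'>\delta$. There are $\nu_0,K>0$ with the following property. Let $\nu\le\nu_0$, and let the inputs be i.i.d.\ with $\E xx^\top=I$ and
\[
\Big|\operatorname{ess\,sup}|g^\top\Theta^\top x|-\sum_jb_j|g_j|\Big|\le\nu\qquad\text{for all unit vectors }g .
\]
Then, for large $t_0$ and with probability at least $1-\delta'$, the state eventually stays within distance $K\nu$ of a perfect separator.
\end{corollary}

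\section{Slow Learning Dynamics of the Network}
\label{sec:slow}

Replacing $W$ by $W\Theta$, we assume from now on that $x_t=\bar s_t$. Define
\[
\theta_i=D_{ii}^{1/2},\qquad A=D^{1/2}W,\qquad B=D^{1/2}MD^{1/2},\qquad z=D^{1/2}y .
\]
By \eqref{eq:y}, $z$ minimizes $z^\top Bz-2z^\top Ax$ subject to $|z_i|\le\theta_i$. Thus $\theta_i$ is a clipping threshold. For invertible $A$, we use the coordinates $X=(G,\theta,Q,P)$, where
\[
G=(AA^\top)^{-1/2}A,\qquad Q=AA^\top-B^2,\qquad P=B-I .
\]
The matrix $G$ is orthogonal, with rows $g_i^\top$. The quantity $N=(\|Q\|^2+\|P\|^2)^{1/2}$ measures the imbalance of the synapses.

Let $\mathcal S$ be the convex hull of the support of $x$ and its negative. By the corner assumption, $\mathcal S$ is the box, and the peak value of a projection is
\[
h(g)=\operatorname{ess\,sup}|g^\top x|=\max_{\xi\in\mathcal S}g^\top\xi=\sum_jb_j|g_j| .
\]
For unit vectors, $1\le h(g)\le\|b\|$. We call a state \emph{feasible} if $N=0$ and $h(g_i)\le\theta_i$ for all $i$, and we then write it as $Z=(G,\theta)$. In a feasible state nothing is clipped and $z=Gx$. The feasible states are those that satisfy the constraints of the BSM problem, whose cost, with the leak factors included, is
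\[
\cE(\theta)=\frac1{4\eta}\sum_ia_i\theta_i^4=\frac1{4\eta}\sum_ia_iD_{ii}^2 .
\]
We also write $\cE(Z)$ for this cost. A \emph{perfect separator} is a feasible state in which $G$ is a signed permutation and $\theta_i=h(g_i)$.

On the time scale $\sum\beta_t$, the network follows the flow
\begin{equation}\label{eq:flow}
\dot g_l=-\frac12\sum_i\lambda_i\,(\xi_ig_i^\top-g_i\xi_i^\top)\,g_l,\qquad
m(\theta_i)\,\dot\theta_i=\lambda_i-\partial_i\cE(\theta),
\end{equation}
where $m(\theta)=2\theta^2/\eta+\theta^{-2}$. A \emph{solution} is a Lipschitz path of feasible states satisfying \eqref{eq:flow} almost everywhere, with bounded $\lambda_i\ge0$, with $\xi_i\in\mathcal S$, and with $\lambda_i(\theta_i-\xi_i^\top g_i)=0$. The leak lowers the thresholds, and a threshold that meets the peak of its signal pushes the filter toward a smaller peak. This resembles Moreau's sweeping process \cite{moreau}.

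The next three propositions connect \eqref{eq:flow} with the stochastic network. In each, the network is started at a time $t_1$, and $o(1)$ tends to zero as $t_1\to\infty$, uniformly in the starting state. They are proved in Appendices~\ref{ap:drift} and~\ref{ap:props}.

\begin{proposition}[Tracking]\label{pr:track}
Let $Z(\tau)$, $0\le\tau\le T$, be a solution, and put $\tau_t=\sum_{t_1\le s<t}\beta_s$. There is $K_Z$ such that, for all small $u>0$, if $\|X_{t_1}-Z(0)\|\le r$, then
\[
\mathbb P\Big(\max_{\tau_t\le T}\|X_t-Z(\tau_t)\|>u\Big)\le K_Z\,r^2/u^2+o(1).
\]
\end{proposition}

Call a feasible state $Z$ \emph{sharp} if, for some $c>0$, we have $\cE(Z')-\cE(Z)\ge c\|Z'-Z\|$ for all feasible $Z'$ near $Z$.

\begin{proposition}[Locking]\label{pr:lock}
A sharp state $Z$ has a neighborhood from which $X_t\to Z$ with probability $1-o(1)$. Every perfect separator is sharp.
\end{proposition}

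\begin{proposition}[Descent]\label{pr:descent}
Let $Z_0$ be feasible and $\zeta>0$. Then $Z_0$ has a neighborhood from which, with probability $1-o(1)$, the network stays forever within distance $\zeta$ of the feasible states of cost at most $\cE(Z_0)+\zeta$.
\end{proposition}

When only one neuron is being pushed, \eqref{eq:flow} can be solved explicitly. The filter of that neuron is soft-thresholded at a rising level until a single source remains. Meanwhile the other filters rotate so as to stay orthogonal to it, and the next neuron starts from a uniformly random mixture of the remaining sources. This is the mechanism behind Theorem~\ref{th:main}.

\section{Examples}

\subsection{Identical Neurons}

The BSM cost does not always favor separation. For $b=(1,6)$, a perfect separator has $\sum_iD_{ii}^2=1297$, whereas the rotation by $45^\circ$ is feasible with $\sum_iD_{ii}^2=2(49/2)^2=1200.5$. Hence Theorem~1 of \cite{bsm} needs a correction: its argument proves the claim for the cost $\sum_iD_{ii}$. Our Theorem~\ref{th:main} applies even when separators are not global minima. A network of identical neurons, however, can miss a source altogether.

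\begin{theorem}\label{th:fail}
Let $d\ge3$ and $b=(d,1,\dots,1)$. Let $a_i\equiv1$, $A_0=B_0=I$ and $D_0=\theta_0^2I$ with $\theta_0\ge\|b\|$. With probability at least $1-2/d-o(1)$ as $t_0\to\infty$, the following holds at all times: under the current weights, the correlation coefficient between any output and the first source is at most $4d^{-1/4}\sqrt{\log d}$ in absolute value.
\end{theorem}

For instance, the sources may be independent, with the first taking the values $0,\pm d$ and the others the values $\pm1$.

\subsection{Stable Mixtures}

Stable mixtures also occur for identically distributed sources, such as uniform ones. So $\delta$ cannot be replaced by zero in Theorem~\ref{th:main}.

\begin{theorem}\label{th:trap}
Let $d\ge7$ and $b_1=\dots=b_d$. Let $A_0=B_0=I$, let the $a_i$ be arbitrary, and let $D_{0,ii}\ge\|b\|^2$. With probability bounded away from zero as $t_0\to\infty$, the network converges to a state in which seven outputs are each a mixture of four sources with weights of equal magnitude.
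\end{theorem}

Both theorems are proved in Appendix~\ref{ap:examples}.

\appendix

\section{A Drift Inequality}
\label{ap:drift}

Fix a large $\theta_{\max}$. Let $\cX$ be the compact set of states with $N\le1/10$ and $1/2\le\theta_i\le\theta_{\max}$. Let $\cF$ be the set of feasible states with $\theta_i\le\theta_{\max}-1$. For $X\in\cX$, define the defect
\[
f(X)=N+\max_i\,(h(g_i)-\theta_i)_+ .
\]
Put $k_i=\eta/(2\theta_i^4)$ and $k_{ij}=k_i\mathbf 1_{i=j}$, and define
\[
\chi_{ij}=\frac{1/2+k_{ij}}{1+k_{ij}},\qquad
\tilde\theta_i=\theta_i+\frac{\theta_ik_iQ_{ii}}{2(1+k_i)} .
\]
For $Z=(G^*,\theta^*)\in\cF$, let
\[
V=\frac12\|G-G^*\|^2+\frac12\sum_im(\theta_i^*)(\tilde\theta_i-\theta_i^*)^2+\frac14\sum_{i,j}\chi_{ij}Q_{ij}^2+\frac\mu2\|P\|^2 ,
\]
and
\[
U(X;Z)=w(X)\,V,\qquad w(X)=\exp\Big(-\Gamma\sum_i\tilde\theta_i\Big).
\]
The constants $\mu,\Gamma>0$ are chosen below. Both $V$ and $U$ are smooth and are comparable to $\rho^2$, where $\rho=\|X-Z\|$. We write $\E_t$ for expectation given the past.

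\begin{lemma}\label{le:drift}
There are $\mu,\Gamma,K,u_0>0$ such that, for every fixed $\Lambda\ge0$,
\begin{equation}\label{eq:drift}
\E_tU(X_{t+1};Z)-U(X_t;Z)\le\beta_t\big[\,w\,(\cE(\theta^*)-\cE(\theta))+KU-\Lambda f+o(1)\big]
\end{equation}
whenever $Z\in\cF$ and $U(X_t;Z)\le u_0$. The right side is evaluated at $X_t$, and $o(1)\to0$ uniformly as $t\to\infty$. This holds for every bounded input with $\E xx^\top=I$, with $h(g)=\operatorname{ess\,sup}|g^\top x|$. The four constants depend on the input law only through a bound on $\|x\|$.
\end{lemma}

\begin{proof}
Write $\eps=\eps_t$ and $\alpha=\beta_t/\eps_t$. For a function $\phi$ of the state, put $\cD\phi=(\E_t\phi(X_{t+1})-\phi(X_t))/\eps$. The state moves by $O(\eps)$ in one step, so $\cD$ obeys the chain rule up to an error $O(\eps)$.

\emph{Step 1: mean increments.} Let $n=Ax-Bz$. The optimality conditions for $z$ give $n_iz_i=\theta_i|n_i|$. Define
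\[
\lambda_i=\E|n_i|,\quad\lambda=\sum_i\lambda_i,\quad J=\E\|n\|^2,\quad C=\E\,n(Gx)^\top,\quad S=N^2+J+\alpha^2+\eps .
\]
Then $\|C\|=O(\lambda)$ and $\lambda^2\le dJ$. Since $Gx$ is white, Bessel's inequality gives $\|C\|^2\le J$.

From $A=(B^2+Q)^{1/2}G=(I+P+Q/2)G+O(N^2)$ and $z=B^{-1}(Ax-n)$, we obtain
\begin{equation}\label{eq:z}
z=(I+Q/2)Gx-n+O(N^2+N\|n\|).
\end{equation}
Multiplying by $n$ and taking expectations yields
\begin{equation}\label{eq:Cii}
C_{ii}=\theta_i\lambda_i+O(S),\qquad
\E\,n^\top Gx=\sum_i\theta_i\lambda_i+J-\tfrac12\langle Q,C\rangle+O(NS).
\end{equation}
Let $H$ be diagonal with $H_{ii}=k_iQ_{ii}-a_i\alpha/2$. Up to $O(\eps)$, the rules \eqref{eq:rules} read
\begin{equation}\label{eq:mean}
\cD\log\theta_i=H_{ii},\qquad\cD A=\E zx^\top-A+HA,\qquad\cD B=\E zz^\top-B+HB+BH .
\end{equation}
By \eqref{eq:z}, $(\cD A)G^\top=-P-C+H+O(S)$. At $N=0$, the differentials of our coordinates are
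\[
dG=\sk(dA\,G^\top)G,\qquad dQ=dA\,G^\top+G\,dA^\top-2\,dB,
\]
where $\sk(Y)=(Y-Y^\top)/2$. At a general state they differ from these by $O(N)$. Hence, up to $O(S)$,
\begin{equation}\label{eq:GQP}
\cD G=-\sk(C)G,\quad\cD Q=-2Q+C+C^\top-2H,\quad\cD P=Q-P-C-C^\top+2H .
\end{equation}
Since $m(\theta_i)=(1+k_i)/(k_i\theta_i^2)$, it also follows that
\begin{equation}\label{eq:tt}
\cD\tilde\theta_i=\frac{\theta_i}{1+k_i}\Big(k_iC_{ii}-\frac{a_i\alpha}2\Big)+O(S)
=\frac{\lambda_i-\alpha\,\partial_i\cE(\theta)}{m(\theta_i)}+O(S).
\end{equation}

\emph{Step 2: the drift of $V$.} Let $\cR$ denote any term of size
\[
O\big(\rho S+\rho^2(\lambda+\alpha)+\alpha N+\alpha^2+\eps\big).
\]
Put $\Delta=G-G^*$. Orthogonality gives $\sk(\Delta G^\top)=\Delta G^\top-\frac12\Delta\Delta^\top$, so $\cD\frac12\|\Delta\|^2=-\E\,n^\top\Delta x+\cR$. Feasibility of $Z$ gives $\E\,n^\top G^*x\le\sum_i\theta_i^*\lambda_i$. With \eqref{eq:Cii},
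\[
\cD\tfrac12\|\Delta\|^2\le-\sum_i\lambda_i(\theta_i-\theta_i^*)-J+\tfrac12\langle Q,C\rangle+\cR .
\]
By \eqref{eq:tt}, \eqref{eq:Cii} and convexity of $\cE$, the drift of the second term of $V$ is at most
\[
\sum_i\lambda_i(\theta_i-\theta_i^*)+\sum_i\frac{k_i}{2(1+k_i)}Q_{ii}C_{ii}+\alpha(\cE(\theta^*)-\cE(\theta))+\cR .
\]
By \eqref{eq:GQP} and symmetry of $Q$, the drift of the third term is
\[
\sum_{i,j}\big[\chi_{ij}Q_{ij}C_{ij}-(\tfrac12+k_{ij})Q_{ij}^2\big]+\cR .
\]
The terms $\lambda_i(\theta_i-\theta_i^*)$ cancel in the sum of these three drifts. Apart from the cost difference and $\cR$, what remains is
\[
-J+\sum_{i,j}\big[2\chi_{ij}Q_{ij}C_{ij}-(\tfrac12+k_{ij})Q_{ij}^2\big]\le-\tfrac14J-\tfrac16\|Q\|^2 .
\]
Here we used $2\chi qc\le\frac34c^2+\frac43\chi^2q^2$, the bound $\chi_{ij}^2\le\frac12(\frac12+k_{ij})$, and $\|C\|^2\le J$. Finally,
\[
\cD\tfrac12\|P\|^2\le-\tfrac12\|P\|^2+O(\|Q\|^2+J)+\cR .
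\]
Choose $\mu$ small, and then restrict $\rho$ to be small. Absorbing $\rho S$ and $\alpha N$, we get constants $c,K_1>0$ with
\[
\cD V\le-c(J+N^2)+\alpha(\cE(\theta^*)-\cE(\theta))+K_1(\lambda+\alpha)V+O(\alpha^2+\eps).
\]

\emph{Step 3: the weight.} Take $\Gamma=K_1\max_{[1/2,\theta_{\max}]}m$. By \eqref{eq:tt}, $\cD w\le-K_1\lambda w+O(\alpha+S)$. The terms in $\lambda V$ therefore cancel in $\cD U=w\,\cD V+V\,\cD w+O(\eps)$. After restricting $\rho$ further to absorb $VS$,
\[
\cD U\le-c'(J+N^2)+\alpha w(\cE(\theta^*)-\cE(\theta))+K\alpha U+O(\alpha^2+\eps).
\]

\emph{Step 4: the defect.} The response $z$ is continuous in the state, so $J+N^2$ is continuous on $\cX$. Where it vanishes, $z=Gx$ almost surely, and hence $f=0$. By compactness,
\[
\sup_{\cX}\big[\Lambda f-c'(J+N^2)/\alpha\big]\le o(1)\qquad\text{as }\alpha\to0 .
\]
Multiply the bound of Step 3 by $\eps$. By \eqref{eq:rates}, $\eps(\alpha^2+\eps)=o(\beta_t)$, which gives \eqref{eq:drift}.
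\end{proof}

\section{Proofs of Propositions~\ref{pr:track}--\ref{pr:descent}}
\label{ap:props}

\begin{proof}[Proof of Proposition~\ref{pr:track}]
Write $Z(\tau)=(G^*,\theta^*)$, with multipliers $\lambda_i^*$ and $\xi_i$. The first equation of \eqref{eq:flow} is $\dot G^*=-\sk(C^*)G^*$, where $C^*=\sum_i\lambda_i^*e_i(G^*\xi_i)^\top$. Fix $X$. Since $\sk(\Delta G^{*\top})=\Delta G^{*\top}+O(\rho^2)$,
\[
\partial_\tau V=\sum_i\lambda_i^*\xi_i^\top(g_i-g_i^*)-\sum_i(\theta_i-\theta_i^*)\big(\lambda_i^*-\partial_i\cE(\theta^*)\big)+O(\rho^2+N).
\]
We have $\xi_i^\top g_i\le\theta_i+f$ and $\lambda_i^*\xi_i^\top g_i^*=\lambda_i^*\theta_i^*$. Convexity of $\cE$ now gives
\begin{equation}\label{eq:dtau}
\partial_\tau U(X;Z(\tau))\le w\,(\cE(\theta)-\cE(\theta^*))+O(U+f).
\end{equation}
Apply this at $X=X_{t+1}$ and integrate over $[\tau_t,\tau_{t+1}]$. The right side is Lipschitz, so evaluating it at $(X_t,Z(\tau_t))$ costs only $O(\eps_t\beta_t)$. Add \eqref{eq:drift} with a large $\Lambda$. The cost differences cancel, and $U_t=U(X_t;Z(\tau_t))$ satisfies
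\[
\E_tU_{t+1}\le(1+K'\beta_t)U_t+o(\beta_t)\qquad\text{while }U_t\le u_0/2 .
\]
Stop when $U_t$ first exceeds a level $u'\le u_0/2$. Divide by the accumulated factors $1+K'\beta_t$, and add the sum of the remaining error terms. This gives a nonnegative supermartingale. By the maximal inequality, the level is exceeded with probability at most $e^{K'T}(U_{t_1}+o(1))/u'$. Since $U$ is comparable to $\rho^2$, the claim follows.
\end{proof}

The other two proofs use a standard martingale argument.

\begin{lemma}\label{le:band}
Let $\phi$ be Lipschitz on $\cX$, with $\{\phi\le u_2\}$ contained in the interior of $\cX$. Let $u_1<u_2$ and $c>0$. Suppose that, for all large $t$,
\[
\E_t\phi(X_{t+1})\le\phi(X_t)-c\beta_t\qquad\text{whenever }u_1\le\phi(X_t)\le u_2 .
\]
If $\phi(X_{t_1})\le u_1$, then $\phi(X_t)<u_2$ for all $t\ge t_1$ with probability $1-o(1)$. Moreover, from any start, $\limsup\phi(X_t)\le u_1$ almost surely on the event that $\phi(X_t)$ stays below $u_2$.
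\end{lemma}
\begin{proof}
Sum the centered increments of $\phi(X_t)$ until $\phi$ first exceeds $u_2$. They are $O(\eps_t)$, so the resulting martingale converges almost surely, and its total oscillation is $o(1)$ in probability. During a visit to $[u_1,u_2]$, the increase of $\phi$ is at most the oscillation of the martingale during that visit. A visit entered from below begins within $O(\eps_t)$ of $u_1$. No visit lasts forever, because $\sum\beta_t=\infty$. Both claims follow.
\end{proof}

For a state $X$, let $\bar X$ be the feasible state with the same $G$ and with thresholds $\max(\theta_i,h(g_i))$. Then $\|X-\bar X\|=O(f)$.

\begin{proof}[Proof of Proposition~\ref{pr:lock}]
Let $Z=(G^*,\theta^*)$ be sharp. Applying sharpness to $\bar X$ gives, near $Z$,
\begin{equation}\label{eq:sharp}
\cE(\theta)-\cE(\theta^*)\ge c\rho-O(f).
\end{equation}
For large $\Lambda$ and small $U$, the right side of \eqref{eq:drift} is therefore at most $\beta_t(-c'\sqrt U+o(1))$. Lemma~\ref{le:band} applies to $\phi=U(\cdot\,;Z)$, with a small fixed $u_2$ and every $u_1\in(0,u_2)$. This proves the first claim.

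For the second claim, we show that $Z$ is sharp whenever the following hold:
\begin{enumerate}
\item[(i)] for each $i$, $\theta_i^*=h(g_i^*)$, and $|g_{ij}^*|/b_j$ is constant on the support of $g_i^*$;
\item[(ii)] no nonzero tangent vector to $O(d)$ at $G^*$ vanishes outside the support of $G^*$.
\end{enumerate}
Condition (i) means that $b_j\sign(g_{ij}^*)=\theta_i^*g_{ij}^*$ for all $j$. Let $(G,\theta)$ be feasible and near $Z$, and put $q_i=\sum_{j:\,g_{ij}^*=0}|g_{ij}|$. Then
\[
\theta_i\ge h(g_i)\ge\theta_i^*\,g_i^\top g_i^*+q_i\ge\theta_i^*+q_i-O(\|\Delta\|^2).
\]
Since $\Delta$ is a tangent vector up to $O(\|\Delta\|^2)$, condition (ii) gives $\sum_iq_i\ge c\|\Delta\|$. As all $\partial_i\cE(\theta^*)$ are positive,
\[
\cE(\theta)-\cE(\theta^*)\ge\nabla\cE(\theta^*)^\top(\theta-\theta^*)\ge c'\big(\|\theta-\theta^*\|+\|\Delta\|\big)-O(\|\Delta\|^2).
\]
So $Z$ is sharp. A perfect separator satisfies (i). It satisfies (ii) because each row of a tangent vector is orthogonal to the corresponding row of $G^*$.
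\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:descent}]
We may assume $\zeta\le1$. Choose $\theta_{\max}$ so that every feasible state of cost at most $\cE(Z_0)+1$ has all $\theta_i\le\theta_{\max}-2$. A lower semicontinuous semialgebraic function has finitely many Clarke critical values \cite[Corollary~9]{bdls}. Apply this to the function that equals $\cE$ on $\cF$ and $+\infty$ elsewhere. We obtain an interval $[u_1,u_2]\subset(\cE(Z_0),\cE(Z_0)+\zeta)$, with $u_1<u_2$, that contains no critical value.

Following the envelope method of \cite{dd}, set
\[
\phi(X)=\min_{Z\in\cF}\big[\cE(Z)+L\,U(X;Z)\big],
\]
and let $Z_X$ be a minimizer. If $\phi(X)\le u_2$, then $\cE(Z_X)\le u_2$ and $U:=U(X;Z_X)\le u_2/L$. For large $L$, it follows that $X$ is interior to $\cX$ and within $\zeta$ of $Z_X$, that Lemma~\ref{le:drift} applies, and that $\bar X\in\cF$. Comparing $Z_X$ with $\bar X$ gives
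\[
\cE(Z_X)-\cE(\theta)\le-LU+O\big((1+L)f\big).
\]
Take $L\ge(K+1)/\min w$, and then take $\Lambda$ large. By \eqref{eq:drift},
\[
\E_t\phi(X_{t+1})-\phi(X_t)\le L\beta_t\,(-U+o(1)).
\]

We claim that $U$ is bounded away from zero on $\{u_1\le\phi\le u_2\}$. Otherwise, compactness gives a point $X=Z_X$ of this set. Then $\cE(Z)\ge\cE(X)-O(\|Z-X\|^2)$ for all $Z\in\cF$. So $X$ is a critical point with value in $[u_1,u_2]$, a contradiction.

Finally, $\phi\le u_1$ near $Z_0$, and Lemma~\ref{le:band} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}
\label{ap:main}

\emph{Step 1: the synapses balance.} Without clipping and leak, \eqref{eq:mean} is the differential equation
\[
\dot A=F-A+HA,\qquad\dot B=FF^\top-B+HB+BH,\qquad\dot k_i=-4k_iH_{ii},
\]
where $F=B^{-1}A$ and $H_{ii}=k_iQ_{ii}$. Its time variable $s$ corresponds to $\sum\eps_t$.

Suppose first that $k=0$. As in \cite{lipshutz}, direct differentiation gives $\dot Q=-2Q$. Also $e^sB$ is nondecreasing, so $B^{-1}Q=O(e^{-s})$. Consequently,
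\[
\tfrac12\tfrac{d}{ds}\|A\|^2=\tr B+\tr(B^{-1}Q)-\|A\|^2,\qquad\|B\|^2=\|A\|^2-\tr Q
\]
show that $A$ and $B$ are bounded and that the solution is global. The matrix $\hat A=e^sA$ satisfies $\frac{d}{ds}\hat A=B^{-1}\hat A$, so its least singular value grows exponentially. The same is true of $\hat B=e^sB$, because $\hat B^2=\hat A\hat A^\top-Q(0)$. Hence
\[
FF^\top-I=\hat B^{-1}Q(0)\hat B^{-1}\to0 .
\]
It follows that $B\to I$, that $N\to0$, and that $F$ is bounded.

Now let $k(0)$ be small, that is, let $\bar D$ be large. By continuous dependence, $N$ is small at some fixed time. From then on, \eqref{eq:GQP} with $C=0$ and $\alpha=0$ gives
\[
\dot G=O(N^2),\qquad\dot Q=-2Q+O(\|k\|N+N^2),\qquad\dot P=Q-P+O(\|k\|N+N^2),
\]
with constants that are uniform for $k_i\le1$. So $N$ decays exponentially, and $G$ and $\theta$ converge. The total change of each $\log\theta_i$ is $O(\|k(0)\|)$, and $\|F\|$ is bounded in terms of $A_0$ and $B_0$.

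We can therefore choose $\bar D$ so that, along the whole trajectory,
\begin{equation}\label{eq:th0}
|\log\theta_i^2-\log D_{0,ii}|\le1,\qquad\theta_i>(1+\|F\|)(1+\|b\|).
\end{equation}
No clipping occurs on or near this trajectory. Denote its limit by $Z(0)$, which is feasible. Multiplying $A_0$ on the right by an orthogonal matrix multiplies $A(s)$ by the same matrix. Thus $G(0)$ is Haar distributed, and $\theta(0)$ is deterministic.

Iterates with bounded noise, vanishing steps and a locally Lipschitz mean field follow their differential equation in probability over bounded time intervals \cite{ky}. Since $\beta_t/\eps_t\to0$, the leak does not affect this limit. So for every $r>0$ there is a deterministic $t_1\ge t_0$ such that $\|X_{t_1}-Z(0)\|\le r$ with probability $1-o(1)$.

\emph{Step 2: an explicit solution.} We construct a solution of \eqref{eq:flow} starting at $Z(0)$. Number the neurons in the order of their intervals $I_i$. Define $\ell(\theta)=2\log\theta-\eta/(4\theta^4)$. The threshold equation is equivalent to
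\begin{equation}\label{eq:ell}
\frac{d}{d\tau}\ell(\theta_i)=\eta\lambda_i/\theta_i^3-a_i .
\end{equation}
Each neuron passes through three phases.

A \emph{waiting} neuron has $\lambda_i=0$, and it waits until $\theta_i=h(g_i)$. Since $h(g_i)\le\|b\|$, equations \eqref{eq:th0} and \eqref{eq:ell} show that this cannot happen before
\[
a_i\tau=\log D_{0,ii}-1-\eta/4-2\log\|b\|,
\]
which is later than the left endpoint of $I_i$.

A \emph{locked} neuron has $g_i=\pm e_j$ and $\theta_i=b_j$ for some $j$; we say that it has claimed source $j$. We take $\xi_i=b_jg_i$ and $\lambda_i=\partial_i\cE(\theta)$. Its threshold is then constant, and it contributes nothing to the rotation in \eqref{eq:flow}.

It remains to describe the \emph{active} phase. Suppose that neuron $i$ stops waiting while all earlier neurons are locked and all later ones are waiting. Its filter $g^0$ is supported on the unclaimed sources. If only one source is unclaimed, the neuron locks immediately. Otherwise, let $r_1\ge r_2$ be the two largest of the ratios $|g_j^0|/b_j$, and assume that
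\begin{equation}\label{eq:gap}
r_2\le(1-\delta/d^3)\,r_1 .
\end{equation}
For $0\le\sigma\le r_2$, define
\[
p_j(\sigma)=\sign(g_j^0)\,(|g_j^0|-\sigma b_j)_+,\qquad g_i=p/\|p\|,\qquad\xi_{i,j}=b_j\sign(p_j),\qquad\theta_i=h(g_i)=\xi_i^\top g_i .
\]
Set
\[
\lambda_i=\frac{\partial_i\cE(\theta)}{1+\frac12m(\theta_i)(\|\xi_i\|^2-\theta_i^2)},\qquad\frac{d\sigma}{d\tau}=\frac{\lambda_i\|p\|}2 .
\]
Here $\|\xi_i\|\ge\theta_i$ and $\|p\|\ge r_1-\sigma$. So the speed is a piecewise continuous function of $\sigma$, bounded above and away from zero, and $\sigma$ reaches $r_2$ in finite time. Since $dp/d\sigma=-\xi_i$ almost everywhere,
\[
\dot g_i=-\tfrac12\lambda_i(\xi_i-\theta_ig_i),\qquad\dot\theta_i=-\tfrac12\lambda_i(\|\xi_i\|^2-\theta_i^2).
\]
With our choice of $\lambda_i$, these are the equations \eqref{eq:flow} for neuron $i$. Define the other rows by the linear equation in \eqref{eq:flow}. Its generator is skew-symmetric and supported on the unclaimed sources, so $G$ stays orthogonal and the locked rows do not move.

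At $\sigma=r_2$, only one coordinate of $p$ is nonzero, and neuron $i$ locks. During the active phase,
\[
\int\lambda_i\,d\tau=2\int_0^{r_2}\frac{d\sigma}{\|p\|}\le2\log\frac{r_1}{r_1-r_2}\le2\log(d^3/\delta).
\]
By \eqref{eq:ell}, \eqref{eq:th0} and $\theta_i\ge1$, the locking time satisfies
\[
a_i\tau\le\log D_{0,ii}+1+\eta/4+2\eta\log(d^3/\delta).
\]
It is therefore earlier than the right endpoint of $I_i$. The intervals are disjoint, so the later neurons are still waiting, and the induction continues. If \eqref{eq:gap} holds at every stage, we obtain a solution that reaches a perfect separator $Z_\infty$ in finite time and stays there.

\emph{Step 3: the gaps.} Conditionally on the filters $g^0$ of the earlier stages, the unlocked rows form a Haar basis of the span of the unclaimed coordinates. This holds at the first stage by Step 1. Given also the current $g^0$, the waiting rows form a Haar basis of its orthogonal complement in that span. The rotation during the stage is determined by $g^0$, and it maps this complement onto the span of the remaining coordinates. So the property is preserved.

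In particular, each $g^0$ is uniform on a sphere. For two unclaimed coordinates, $\log|g_j^0/g_l^0|$ is distributed as the logarithm of the absolute value of a Cauchy variable. Its density is $1/(\pi\cosh y)\le1/\pi$. With $u=\delta/d^3\le1/8$, a union bound over pairs shows that \eqref{eq:gap} fails at a given stage with probability at most
\[
\frac{d^2}2\cdot\frac2\pi\log\frac1{1-u}\le d^2u=\frac\delta d .
\]
Thus the construction succeeds with probability at least $1-\delta$.

\emph{Step 4: conclusion.} Fix an $\Omega$ for which the construction succeeds. Step 1, with $r$ arbitrarily small, and Proposition~\ref{pr:track} bring the network into any given neighborhood of $Z_\infty$ with probability tending to one. By Proposition~\ref{pr:lock}, $X_t\to Z_\infty$ with probability tending to one. The output is jointly continuous in the state and the bounded input, and at $Z_\infty$ it equals $G_\infty\tilde s$. So the network separates. Fatou's lemma, applied to the integral over $\Omega$, completes the proof. \qed

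\begin{proof}[Proof of Corollary~\ref{cor}]
Take $\nu_0\le1$. Then $\|x\|\le\|b\|+1$, and Step 1 is unchanged. Use the same solution $Z(\tau)$, with every threshold increased by $\nu$. The shifted states are feasible for the actual input, so Lemma~\ref{le:drift} applies to them, with constants that do not depend on the law. The defects for the box and for the actual input differ by at most $\nu$. Hence \eqref{eq:dtau} and \eqref{eq:sharp} hold for the shifted states with an additional error $O(\nu)$.

The probability in Proposition~\ref{pr:track} becomes $O((r^2+\nu)/u^2)+o(1)$. This is uniform over the $\Omega$ satisfying \eqref{eq:gap} at every stage, since the duration and multipliers of the solution are uniformly bounded. Near the shifted separator, the drift is at most $\beta_t(-c'\sqrt U+O(\nu)+o(1))$. So Lemma~\ref{le:band} applies with $u_1=O(\nu^2)$, and $\limsup\|X_t-Z_\infty\|=O(\nu)$. Taking $\nu_0$ small makes the additional failure probability less than $\delta'-\delta$.
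\end{proof}

\section{Proofs of Theorems~\ref{th:fail} and~\ref{th:trap}}
\label{ap:examples}

In both theorems, the initial state is feasible and its matrix $G$ is Haar distributed.

\begin{proof}[Proof of Theorem~\ref{th:fail}]
A coordinate of a uniform unit vector exceeds $u$ in absolute value with probability at most $2e^{-du^2/2}$. So, with probability at least $1-2/d$, all $|G_{i1}|\le2\sqrt{(\log d)/d}$. On this event,
\[
\bar\theta:=\max_ih(g_i)\le2\sqrt{d\log d}+\sqrt d\le3\sqrt{d\log d}.
\]
The solution with all $\lambda_i=0$ keeps $G$ fixed and lowers all thresholds together to $\bar\theta$. Apply Proposition~\ref{pr:track} up to that point, and Proposition~\ref{pr:descent} afterwards.

With probability $1-o(1)$, the network is then always as close as we wish to a feasible state of one of two kinds. Either it has the initial $G$, or it has $\sum_i\theta_i^4\le(1.1)^4\,d\,\bar\theta^4$. In the second case, $d\,|G_{i1}|\le h(g_i)\le\theta_i$ gives
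\[
|G_{i1}|\le3.3\,d^{-1/4}\sqrt{\log d},
\]
and this bound holds in the first case too. At a feasible state, the correlation between output $i$ and the first source is $G_{i1}$. This correlation is continuous in the state, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trap}]
Let $G_7$ be the circulant matrix with first row $\frac12(-1,1,1,0,1,0,0)$, which is orthogonal. Put $G^*=G_7\oplus I_{d-7}$ and $\theta_i^*=h(g_i^*)$. Condition (i) in the proof of Proposition~\ref{pr:lock} holds. We check (ii).

A tangent vector supported on the support of $G^*$ vanishes on the identity block. Write its other entries as $G^*_{i,i+s}\,u_s(i)$, where $s\in\{0,1,2,4\}$ and indices are taken modulo $7$. Let $r\in\{1,2,4\}$. Rows $i$ and $i+r$ share exactly the columns $i+r$ and $i+2r$, and these columns share exactly these rows. Differentiating the orthogonality of the two rows, and of the two columns, gives
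\[
u_r(i)+u_0(i+r)=u_{2r}(i)+u_r(i+r),\qquad u_r(i)+u_{2r}(i)=u_0(i+r)+u_r(i+r).
\]
Hence $u_r(i)=u_r(i+r)$ and $u_0(i+r)=u_{2r}(i)$. The first identity makes $u_1$, $u_2$ and $u_4$ constant, and the second makes all the $u_s(i)$ equal. The rows keep unit length, so the common value is zero. Thus $Z^*=(G^*,\theta^*)$ is sharp.

Starting from $G^*$, there is a solution of \eqref{eq:flow} in which $G$ does not move. Each threshold decreases to $\theta_i^*$ with $\lambda_i=0$, and then stays there with $\xi_i=\theta_i^*g_i^*$ and $\lambda_i=\partial_i\cE(\theta)$. By Propositions~\ref{pr:track} and~\ref{pr:lock}, the network converges to $Z^*$ with probability at least $1/2-o(1)$ whenever the initial $G$ lies in a small fixed neighborhood of $G^*$. This neighborhood has positive Haar measure.
\end{proof}

\end{document}
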